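# Coalitions among Mutually Antagonistic Clusters of Agents with Tree-like or Totally Positive Distrust

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $k$ antagonistic clusters of agents reach $k$-partite consensus on nonzero values, the signs of those values divide the clusters into two camps. We ask which divisions can be enforced, for almost every initial condition, by choosing constant levels of stubbornness, and we call them coalitions. The graph is assumed to be undirected and homogeneous, with every two clusters antagonistic. It must also satisfy a cohesion condition, which is automatic when the weights between any two given clusters are all equal. We prove that no two coalitions cross if and only if distrust is multiplicative along a tree. The coalitions are then exactly the at most $2k-3$ splits of that tree. If instead the distrust weights are the off-diagonal entries of a totally positive matrix, all but an exponentially small fraction of the splits are coalitions. When they are the harmonic means of distinct hostility levels, the number of coalitions is exactly $2^{k-1}-F_{k-1}$, where $F_n$ is the $n$-th Fibonacci number. For $k\ge4$, no choice of the weights makes every split a coalition.

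## I. Introduction

Consensus algorithms are used both to coordinate engineered networks and to describe how opinions form in social ones. In the second setting relationships can be hostile, and the typical outcome is a stable pattern of disagreement. Altafini [1] showed that on a connected, structurally balanced graph, namely one made of two internally cooperative and mutually hostile factions, opinions converge to two opposite values. The graph then dictates who sides with whom. By the Perron–Frobenius theorem, changing the weights that agents give to their own opinions cannot alter the two camps.

Networks with $k\ge3$ hostile factions go back to Davis [2]. De Pasquale and Valcher [3] proved that, under a homogeneity and a close friendship assumption, the agents' *stubbornness* can be tuned so that each cluster agrees on a value and the values are not all zero. They called this *$k$-partite consensus*. For three clusters, the same authors also studied sign consensus, in which the opinions in the three clusters become positive, zero and negative, respectively [4]. Coalitions in signed networks have also been extracted without any dynamics, by partitioning the graph optimally [5].

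The results in [3], [4] show that a suitable stubbornness exists. They do not describe the range of outcomes it can produce. With $k\ge3$ clusters and only two signs, some enemies must end up on the same side, and the graph no longer says which. We therefore ask: *which coalitions can be created by stubbornness alone, when the relationships stay fixed?* To the best of our knowledge, this question has not been studied.

We consider homogeneous, cohesive networks in which every two clusters $i,j$ have an average distrust $w_{ij}>0$. For these networks we prove the following.

- Any single cluster can be set against all the others. For $k\ge4$, some division into two camps is always impossible (Lemma 3 and Theorem 6).
- No two coalitions cross if and only if $w$ is multiplicative along a tree, and then the coalitions correspond exactly to the edges of the tree (Theorems 7 and 8). Only "one against all" can occur precisely when $w_{ij}=u_iu_j$, as in the complete unweighted graph of [3].
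- If $w$ extends to a totally positive matrix, at least $2^{k-1}-F_{k-1}$ of the $2^{k-1}-1$ divisions are coalitions (Theorem 11). For a subclass containing the harmonic means of distinct hostility levels, we list all the coalitions and the count is exact (Theorem 12).

Both the tree-like and the totally positive behaviour occur arbitrarily close to the complete unweighted graph.

Algebraically, we study the sign patterns of the lowest eigenvector of a symmetric matrix whose diagonal is free. The possible multiplicity of the lowest eigenvalue is a classical subject in factor analysis, surveyed in [6]. Signs of eigenvectors are well understood when the graph of the matrix is a tree [7], and when the whole matrix, diagonal included, is totally positive [8], [9]. Here the graph is complete and the diagonal is arbitrary, so neither theory answers the question. Product weights were analysed by Delorme and Poljak [10] in connection with the max-cut problem (see Remark 10). The main classical tools we use are the four-point characterization of tree metrics [11], the variation diminishing property [8], [9], and the correspondence between Loewner and Hankel forms [12].

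Section II states the problem. Section III reduces it to a $k\times k$ matrix problem and gives the results that hold for arbitrary weights. Sections IV and V treat tree-like and totally positive distrust, and Section VI concludes. The Appendix collects four auxiliary facts.

**Notation.** We write $[1,k]=\{1,\dots,k\}$, and $\mathbf 1_n$ for the all-ones vector. The symbols $R\succ0$ and $R\succeq0$ mean positive definite and positive semidefinite. For vectors and matrices, $\ge$ is entrywise, and $\gg$, $\ll$ are strict entrywise inequalities. A matrix is *totally positive* if all its minors are strictly positive. The Fibonacci numbers start with $F_1=F_2=1$.

A *split* $S|S^c$ is an unordered partition of $[1,k]$ into two nonempty sets, its *camps*. Two splits *cross* if each camp of one meets each camp of the other. The split *of* a vector with nonzero entries of both signs separates its positive entries from its negative ones.

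## II. Coalition formation: Problem statement

Following [3], we consider $N$ agents whose opinions obey
$$
\dot{\mathbf x}(t)=-\mathcal M\mathbf x(t),\qquad \mathcal M=\mathcal D-\mathcal A. \tag{1}
$$
The matrix $\mathcal A$ is the adjacency matrix of a signed graph without self-loops. The constant diagonal matrix $\mathcal D$ contains the agents' levels of stubbornness, and is the only design parameter.

**Assumption 1 on the communication structure.** [Clustering] The matrix $\mathcal A$ is symmetric. The agents form $k\ge3$ clusters of sizes $n_1,\dots,n_k$, and the corresponding blocks satisfy $\mathcal A_{i,i}\ge0$ and $\mathcal A_{i,j}\le0$ for $i\ne j$.

**Assumption 2 on the communication structure.** [Homogeneity and mutual hostility] There are numbers $c_{ij}$ such that $\mathcal A_{i,j}\mathbf 1_{n_j}=c_{ij}\mathbf 1_{n_i}$ for all $i,j$, and $c_{ij}<0$ for $i\ne j$.

**Assumption 3 on the communication structure.** [Cohesion] Let $\mathcal C=\mathrm{diag}\{c_{11}I_{n_1},\dots,c_{kk}I_{n_k}\}$. Then $\mathbf x^\top(\mathcal C-\mathcal A)\mathbf x\ge0$ whenever the entries of $\mathbf x$ sum to zero on each cluster.

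Each matrix $c_{ii}I-\mathcal A_{i,i}$ is the Laplacian of a cluster. Hence Assumption 3 is automatic if each block $\mathcal A_{i,j}$, $i\ne j$, has constant entries. By the inequality $2|xy|\le x^2+y^2$, it also holds if every cluster with $n_i\ge2$ has algebraic connectivity at least $\sum_{j\ne i}|c_{ij}|$. **Assumptions 1–3 are in force throughout the paper.**

We call a split of $[1,k]$ a **coalition** if there is a diagonal $\mathcal D$ such that, for almost every $\mathbf x(0)$,
$$
\lim_{t\to\infty}\mathbf x(t)=[\alpha_1\mathbf 1_{n_1}^\top,\dots,\alpha_k\mathbf 1_{n_k}^\top]^\top,
$$
with $\alpha_i>0$ on one camp and $\alpha_i<0$ on the other. Which camp is the positive one may depend on $\mathbf x(0)$. Our problem is to determine the coalitions from the *distrust weights*
$$
w_{ij}=w_{ji}:=-\frac{\mathbf 1_{n_i}^\top\mathcal A_{i,j}\mathbf 1_{n_j}}{n_in_j}>0,\qquad i\ne j.
$$

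**Example 1.** Take four single-agent clusters with $w_{12}=w_{34}=3$, $w_{13}=w_{24}=2$ and $w_{14}=w_{23}=1$. For $\mathcal D=4I$, the matrix $\mathcal M$ is positive semidefinite with kernel spanned by $[1,-1,-1,1]^\top$. For $\mathcal D=\mathrm{diag}\{1.1,\,11,\,11,\,1.1\}$, it is positive semidefinite with kernel spanned by $[10,-1,1,-10]^\top$. So both $\{1,4\}|\{2,3\}$ and $\{1,3\}|\{2,4\}$ are coalitions. Theorem 6 will show that $\{1,2\}|\{3,4\}$ is not.

## III. Coalition formation: Preliminary results

A *completion* of $w$ is a symmetric $k\times k$ matrix with off-diagonal entries $w_{ij}$. A vector $\mathbf v$ without zero entries is annihilated by exactly one completion $R(\mathbf v)$, whose diagonal entries are
$$
r_i=-\frac1{v_i}\sum_{j\ne i}w_{ij}v_j. \tag{2}
$$
We call $\mathbf v$ a *profile* if $R(\mathbf v)\succeq0$ and $\mathbf v$ spans its kernel. In that case $r_ir_j\ge w_{ij}^2$, so all the $r_i$ are positive and $\mathbf v$ has entries of both signs.

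**Lemma 1.** *A split is a coalition if and only if it is the split of a profile $\mathbf v$. It is then enforced by giving all the agents of cluster $i$ the same stubbornness $\delta_i=c_{ii}+n_ir_i$, with $r_i$ as in (2).*

*Proof.* Let $E=\mathrm{diag}\{\mathbf 1_{n_1}/n_1,\dots,\mathbf 1_{n_k}/n_k\}\in\mathbb R^{N\times k}$. For every diagonal $\mathcal D$, the matrix $E^\top\mathcal ME$ is a completion of $w$.

[Necessity] As in [3, Lemma 1], convergence for almost every $\mathbf x(0)$ forces $\mathcal M\succeq0$, and the limit is the orthogonal projection of $\mathbf x(0)$ onto $\ker\mathcal M\ne\{0\}$. Thus almost every vector of $\ker\mathcal M$ has the form $E\mathbf v$, with $\mathbf v$ in one of the two opposite open orthants defined by the split.

By continuity, every vector of $\ker\mathcal M$ has this form with $\mathbf v$ in one of the two closed orthants. These meet only at the origin. Hence $\ker\mathcal M\setminus\{0\}$ is disconnected, and $\dim\ker\mathcal M=1$. Since $E$ is injective, $E^\top\mathcal ME\succeq0$ has a one-dimensional kernel, spanned by a vector with the required signs.

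[Sufficiency] With the stated $\delta_i$ we have $E^\top\mathcal ME=R(\mathbf v)$. By Assumption 2 the image of $E$ is $\mathcal M$-invariant, and by symmetry so is its orthogonal complement. On that complement,
$$
\mathcal M=(\mathcal C-\mathcal A)+\mathrm{diag}\{n_1r_1I_{n_1},\dots,n_kr_kI_{n_k}\}
$$
is positive definite by Assumption 3. So $\mathcal M\succeq0$, and its kernel is spanned by $E\mathbf v$. ∎

**Remark 2.** The coalitions depend only on $w$, so we may speak of the coalitions *of* $w$. They are unchanged by a *rescaling* $w_{ij}\mapsto u_iu_jw_{ij}$ with $u_i>0$, which maps a profile $(v_i)$ to $(v_i/u_i)$. Also, the profiles form an open set, because $R(\mathbf v)$ is continuous in $\mathbf v$. Every coalition can therefore be enforced with $k$ distinct limit values.

The next lemma produces coalitions by leaving one or two clusters flexible and making all the others very stubborn.

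**Lemma 3.**

*i) Every split with a one-element camp is a coalition.*

*ii) Let $i\ne j$ and $t>0$ be such that $w_{li}\ne t\,w_{lj}$ for all $l\notin\{i,j\}$. Then*
$$
S=\{i\}\cup\{l\notin\{i,j\}: w_{li}<t\,w_{lj}\}
$$
*is a camp of a coalition.*

*Proof.* In case i), with camp $\{i\}$, set $T=\{i\}$ and $v_i=1$. In case ii), set $T=\{i,j\}$, $v_i=1$ and $v_j=-t$. For $l\notin T$ and $\varepsilon>0$, put
$$
h_l=\sum_{p\in T}w_{lp}v_p\ne0,\qquad v_l=-\varepsilon h_l.
$$
Then $\mathbf v$ has the required split. As $\varepsilon\to0$, formula (2) gives $r_l=1/\varepsilon+O(1)$ for $l\notin T$. In case ii) it also gives $r_j\to w_{ij}/t>0$.

Delete row and column $i$ from $R(\mathbf v)$. For small $\varepsilon$, the block indexed by $[1,k]\setminus T$ is positive definite, and its inverse tends to zero. In case ii) its Schur complement therefore tends to $w_{ij}/t$. So the remaining matrix is positive definite, and $\mathbf v$ is a profile by Lemma 14. ∎

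To exclude coalitions, we merge clusters that lie in the same camp.

**Lemma 4.** *Let $\mathbf v$ be a profile, and let $B_1,\dots,B_q$ partition $[1,k]$ into nonempty sets on each of which $\mathbf v$ has constant sign. Then the induced split of $[1,q]$ is a coalition of the weights*
$$
\tilde w_{gh}=\sum_{i\in B_g}\sum_{j\in B_h}w_{ij}|v_i||v_j|,\qquad g\ne h.
$$

*Proof.* Let $Y\in\mathbb R^{k\times q}$ have entries $Y_{ig}=|v_i|$ for $i\in B_g$, and zero otherwise. Then $Y$ is injective and $\mathbf v=Y\mathbf s$, where $\mathbf s$ lists the signs of the sets $B_g$. So $Y^\top R(\mathbf v)Y$ is a positive semidefinite completion of $\tilde w$ with kernel spanned by $\mathbf s$. ∎

**Lemma 5.** *Let $B_1,\dots,B_4$ partition $[1,k]$ into nonempty sets, and suppose that*
$$
w_{ab}w_{cd}\ge\max\{w_{ac}w_{bd},\,w_{ad}w_{bc}\} \tag{3}
$$
*for all $(a,b,c,d)\in B_1\times B_2\times B_3\times B_4$. Then $(B_1\cup B_2)|(B_3\cup B_4)$ is not a coalition.*

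*Proof.* Suppose it is the split of a profile $\mathbf v$. Multiply each of the two inequalities in (3) by $|v_av_bv_cv_d|$ and sum over $a,b,c,d$. This shows that the merged weights of Lemma 4 also satisfy (3). So we may assume that $k=4$ and $B_i=\{i\}$.

Write $R(\mathbf v)$ as the Gram matrix of vectors $\mathbf p_1,\dots,\mathbf p_4$. Since $R(\mathbf v)\mathbf v=0$,
$$
|v_1|\mathbf p_1+|v_2|\mathbf p_2=|v_3|\mathbf p_3+|v_4|\mathbf p_4. \tag{4}
$$
This vector has positive inner product with every $\mathbf p_i$. Let $\mathbf e$ be the unit vector in its direction. A rescaling multiplies the three products in (3) by a common factor, so we may assume that $\mathbf p_i=\mathbf e+\mathbf q_i$ with $\mathbf q_i\perp\mathbf e$.

By (4), $\mathbf q_2=-\beta\mathbf q_1$ and $\mathbf q_4=-\gamma\mathbf q_3$ for some $\beta,\gamma>0$. Moreover $\mathbf q_1\ne0$, since otherwise $\mathbf p_1=\mathbf p_2$ would give a second kernel vector. Hence
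$$
w_{12}w_{34}=(1-\beta\|\mathbf q_1\|^2)(1-\gamma\|\mathbf q_3\|^2)<1,
$$
both factors being positive. With $\rho=\mathbf q_1^\top\mathbf q_3$, we also have
$$
w_{13}w_{24}=(1+\rho)(1+\beta\gamma\rho),\qquad w_{14}w_{23}=(1-\gamma\rho)(1-\beta\rho).
$$
The first product is at least $1$ if $\rho\ge0$, and the second is at least $1$ if $\rho\le0$. This contradicts (3). ∎

**Theorem 6.** *Under Assumptions 1–3, let $k\ge4$.*

*i) If $a,b,c,d$ are distinct and*
$$
w_{ab}w_{cd}<\max\{w_{ac}w_{bd},\,w_{ad}w_{bc}\}, \tag{5}
$$
*then some coalition has $a,b$ in one camp and $c,d$ in the other. For $k=4$ the converse also holds.*

*ii) Fix a cluster $j$, and let $\{a,b\}$ maximize $w_{ab}/(w_{aj}w_{bj})$ over the pairs not containing $j$. Then $\{a,b\}$ is not a camp of any coalition. In particular, some split is not a coalition.*

*Proof.* i) After exchanging $c$ and $d$ if necessary, (5) reads $w_{ab}/w_{bc}<w_{ad}/w_{cd}$. Apply Lemma 3 ii) with $i=a$, $j=c$ and $t$ strictly between these two numbers, avoiding the finitely many excluded values. For $k=4$ the converse is Lemma 5.

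ii) For $d\notin\{a,b,j\}$, comparison with the pairs $\{b,d\}$ and $\{a,d\}$ gives $w_{ab}w_{jd}\ge w_{aj}w_{bd}$ and $w_{ab}w_{jd}\ge w_{ad}w_{bj}$. Apply Lemma 5 to $\{a\}$, $\{b\}$, $\{j\}$ and the set of the remaining clusters. ∎

After taking logarithms, (5) is the quartet inequality on which Bandelt and Dress based the split decomposition of metrics [13].

## IV. Coalition formation: Problem solution for tree-like distrust

A *cluster tree* is a tree whose leaves are $1,\dots,k$ and whose other vertices have degree at least $3$. An edge is *inner* if it contains no leaf. Deleting an edge divides the leaves into two camps, and we call the result an *edge split*. A cluster tree has at most $2k-3$ edge splits, and no two of them cross.

We say that $w$ is *tree-like* on a cluster tree $\mathcal T$ if there are numbers $u_i>0$, and numbers $\lambda_e>1$ attached to the inner edges, such that
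$$
w_{ij}=u_iu_j\,\Lambda(i,j). \tag{6}
$$
Here $\Lambda(x,y)$ is the product of the $\lambda_e$ over the inner edges of the path from $x$ to $y$. One may think of the inner edges as past schisms, each of which multiplies the distrust between the clusters that it separates.

**Theorem 7.** *Under Assumptions 1–3, if $w$ is tree-like on $\mathcal T$, then the coalitions are exactly the edge splits of $\mathcal T$.*

*Proof.* By Remark 2 we may take all $u_i=1$.

[Sufficiency] Edges that contain a leaf are covered by Lemma 3 i). Let $e$ be an inner edge with split $S|S^c$, and choose $i\in S$ and $j\in S^c$. For any other leaf $l$, let $x_l$ be the vertex closest to $l$ on the path from $i$ to $j$. Then
$$
\frac{w_{li}}{w_{lj}}=\frac{\Lambda(i,x_l)}{\Lambda(x_l,j)}.
$$
The right-hand side is multiplied by $\lambda_f^2>1$ whenever $x_l$ moves towards $j$ across an inner edge $f$. So its values for $l\in S$ are strictly smaller than its values for $l\in S^c$. Lemma 3 ii), with $t$ in between, shows that $S|S^c$ is a coalition.

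[Necessity] We use induction on $k$. For $k=3$ every split is an edge split. Let $k\ge4$, and let $S|S^c$ be the split of a profile $\mathbf v$. We may assume that both camps have at least two elements. Choose two leaves $a,b$ with a common neighbour $x$.

We first show that $a$ and $b$ lie in the same camp. For distinct leaves $c,d\notin\{a,b\}$,
$$
w_{ac}w_{bd}=w_{ad}w_{bc}=\Lambda(c,x)\Lambda(x,d)\ge\Lambda(c,d)=w_{ab}w_{cd}. \tag{7}
$$
If $a\in S$ and $b\in S^c$, then (7) allows us to apply Lemma 5 to $\{a\}$, $S\setminus\{a\}$, $\{b\}$, $S^c\setminus\{b\}$. This is a contradiction.

We can therefore merge $a$ and $b$ by Lemma 4. Let $\mathcal T'$ be obtained from $\mathcal T$ by deleting the leaf $b$ and, if $x$ is left with degree $2$, suppressing $x$. Since $w_{al}=w_{bl}$ for all other leaves $l$, the merged weights are tree-like on $\mathcal T'$. If $x$ is suppressed, the factor of its inner edge is absorbed into the coefficient $u$ of the merged leaf.

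By induction, the merged split is an edge split of $\mathcal T'$. Putting $b$ back in the camp of $a$ gives an edge split of $\mathcal T$, with one exception: $x$ has degree at least $4$ and one camp is $\{a,b\}$.

In that case $x$ has at least two branches besides $a$ and $b$. Let $B_3$ be the set of leaves in one of them, and $B_4$ the set of leaves in the others. For $c\in B_3$ and $d\in B_4$ the path from $c$ to $d$ passes through $x$, so equality holds in (7). Lemma 5, applied to $\{a\},\{b\},B_3,B_4$, excludes this case. ∎

Tree-like distrust is, in fact, the only situation in which no two coalitions cross.

**Theorem 8.** *Under Assumptions 1–3, the following are equivalent:*

*(1) no two coalitions cross;*

*(2) for all distinct $a,b,c,d$, the largest of the products $w_{ab}w_{cd}$, $w_{ac}w_{bd}$, $w_{ad}w_{bc}$ is attained at least twice;*

*(3) $w$ is tree-like on some cluster tree.*

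*Proof.* (1)⇒(2). Suppose that $w_{ad}w_{bc}$ strictly exceeds the other two products. By Theorem 6 i), one coalition separates $\{a,b\}$ from $\{c,d\}$, and another separates $\{a,c\}$ from $\{b,d\}$. These two coalitions cross.

(2)⇒(3). Set $d_{ij}=L+\log w_{ij}$ for $i\ne j$, and $d_{ii}=0$. For large $L$ this is a metric satisfying the hypotheses of Lemma 15. It is therefore the path metric of a cluster tree with edge lengths $\ell_e>0$. Then (6) holds with $\lambda_e=\exp(\ell_e)$ and $u_i=\exp(\ell_{e_i}-L/2)$, where $e_i$ is the edge at leaf $i$.

(3)⇒(1). This follows from Theorem 7. ∎

**Corollary 9.** *Under Assumptions 1–3, every coalition sets one cluster against all the others if and only if $w_{ij}=u_iu_j$ for some positive $u_1,\dots,u_k$.*

*Proof.* Splits with a one-element camp never cross. By Theorems 7 and 8, they are the only coalitions exactly when $w$ is tree-like on a tree without inner edges. ∎

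**Remark 10.** The "if" part of Corollary 9 is essentially contained in the analysis of product weights in [10]. It applies to the complete unweighted graph, where $w_{ij}=1$. For that graph, the choice $\delta_i=2n_i-1$ of [3] gives a kernel of dimension $k-1$. Other divisions can then appear, but they depend on $\mathbf x(0)$ and are not enforced by the stubbornness.

## V. Coalition formation for totally positive distrust

We now use the natural order of $[1,k]$. A *run* of a split is a maximal set of consecutive clusters lying in the same camp. A cluster is *isolated* if it forms a run by itself.

The lengths of the runs determine the split. There are $2^{k-1}$ ways to write $k$ as an ordered sum of positive integers. Exactly $F_{k-1}$ of them have no part equal to $1$: this holds for $k=2,3$, and the Fibonacci recursion follows by distinguishing whether the last part equals $2$ or exceeds it. The one-part sum, which is not a split, is among these $F_{k-1}$. Hence exactly $2^{k-1}-F_{k-1}$ splits have an isolated cluster.

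**Theorem 11.** *Under Assumptions 1–3, suppose that $w$ has a totally positive completion. Then every split with an isolated cluster is a coalition. In particular, there are at least $2^{k-1}-F_{k-1}$ coalitions, and the fraction of splits that are not coalitions is $O(0.81^k)$.*

*Proof.* Let $K$ be the completion. Its principal minors are positive, so $K\succ0$. Take a split with $m$ runs and an isolated cluster $j$. Let $\Sigma$ be the diagonal matrix with entries $1$ on one camp and $-1$ on the other. We claim that some $\mathbf y$ satisfies
$$
\mathbf y\gg0,\qquad[\Sigma K\Sigma\mathbf y]_i<0\quad\text{for all }i\ne j. \tag{8}
$$

Suppose not. Lemma 16, applied to $\Sigma K\Sigma$ without its $j$-th row, gives a nonzero $\mathbf z\in\mathbb R^k$ with
$$
\mathbf z\ge0,\qquad z_j=0,\qquad \Sigma K\Sigma\mathbf z\ge0.
$$
The vector $\Sigma\mathbf z$ vanishes on the run $\{j\}$ and has no sign change inside a run. So it has at most $m-2$ sign changes when its zeros are deleted. On the other hand, every nonzero entry of $K\Sigma\mathbf z$ has the sign prescribed by $\Sigma$. Giving the prescribed signs to its zero entries as well produces $m-1$ sign changes. This contradicts Lemma 17 and proves the claim.

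Set $\mathbf v=\Sigma\mathbf y$. Then
$$
R(\mathbf v)=K+\mathrm{diag}\{d_1,\dots,d_k\},\qquad d_i=-[K\mathbf v]_i/v_i,
$$
and $d_i>0$ for $i\ne j$ by (8). Deleting row and column $j$ therefore leaves a positive definite matrix. By Lemma 14, $\mathbf v$ is a profile.

The final estimate follows from $F_{k-1}\le\big((1+\sqrt5)/2\big)^{k}$. ∎

The stubbornness that enforces such a coalition is found by solving the linear inequalities (8) and applying Lemma 1.

For the following class of weights, which are rescaled Loewner matrices, the list in Theorem 11 is complete.

**Theorem 12.** *Under Assumptions 1–3, suppose that*
$$
w_{ij}=u_iu_j\int_{[0,\infty)}\frac{d\mu(\tau)}{(t_i+\tau)(t_j+\tau)},\qquad i\ne j, \tag{9}
$$
*where $u_i>0$ and $0<t_1<\dots<t_k$. Assume that $\mu$ is a positive measure with at least $k$ points in its support and with $\int(1+\tau)^{-2}d\mu<\infty$. Then a split is a coalition if and only if it has an isolated cluster. There are exactly $2^{k-1}-F_{k-1}$ coalitions.*

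*Proof.* We may take all $u_i=1$. Let $K$ be the completion obtained by using (9) also for $i=j$.

[Sufficiency] By the integral form of the Cauchy–Binet formula, the minor of $K$ with row set $I$ and column set $I'$, both of size $q$, equals
$$
\int_{\tau_1<\dots<\tau_q}\det\Big[\frac1{t_i+\tau_l}\Big]_{i\in I,\,l\le q}\ \det\Big[\frac1{t_i+\tau_l}\Big]_{i\in I',\,l\le q}\ d\mu(\tau_1)\cdots d\mu(\tau_q).
$$
Both determinants are positive by Cauchy's formula, and the domain has positive measure. So $K$ is totally positive, and Theorem 11 applies.

[Necessity] We first express the quadratic form of a completion as a functional on polynomials, in the spirit of [12]. Let $\Pi(t)=\prod_i(t-t_i)$. The identity
$$
\sum_{i=1}^k\frac{z_i}{t-t_i}=\frac{P_{\mathbf z}(t)}{\Pi(t)}
$$
defines a linear bijection $\mathbf z\mapsto P_{\mathbf z}$ from $\mathbb R^k$ onto the real polynomials of degree at most $k-1$. Its inverse is given by $z_i=P_{\mathbf z}(t_i)/\Pi'(t_i)$.

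Let $\mathbf v$ be a profile, and write $R(\mathbf v)=K+\mathrm{diag}\{d_1,\dots,d_k\}$. For polynomials $f$ of degree at most $2k-2$, define
$$
\mathcal L(f)=\int\frac{f(-\tau)}{\Pi(-\tau)^2}\,d\mu(\tau)+\sum_{i=1}^kd_i\frac{f(t_i)}{\Pi'(t_i)^2}.
$$
Then $\mathcal L(P_{\mathbf z}^2)=\mathbf z^\top R(\mathbf v)\mathbf z$ for every $\mathbf z$. A polynomial that is nonnegative on $\mathbb R$ is a sum of squares. Consequently,
$$
\mathcal L(P_{\mathbf v}^2)=0,\qquad\mathcal L(f)\ge0\ \text{ whenever } f\ge0\text{ on }\mathbb R. \tag{10}
$$

Suppose now that the split of $\mathbf v$ has no isolated cluster, and let $J=\{i\in[1,k-1]:v_iv_{i+1}>0\}$. The numbers $\Pi'(t_i)$ alternate in sign. So, for each $i\in J$, the polynomial $P_{\mathbf v}$ has a root $\xi_i\in(t_i,t_{i+1})$. Write
$$
P_{\mathbf v}=P_1P_2,\qquad P_1(t)=\prod_{i\in J}(t-\xi_i),
$$
and set
$$
H(t)=\prod_{i\in J}(t-t_i)(t-t_{i+1}).
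$$
The polynomial $H$ has three properties:

- it vanishes at every $t_i$, because no cluster is isolated;
- it is positive on $(-\infty,0]$;
- it is negative at each $\xi_i$, where exactly one of its quadratic factors is negative.

By the third property, $H/P_1^2$ tends to $-\infty$ at each of its poles. It also tends to $1$ at $\pm\infty$, so it is bounded above. Hence $P_1^2-\varepsilon H\ge0$ on $\mathbb R$ for some $\varepsilon>0$. The polynomial
$$
f=P_2^2\,(P_1^2-\varepsilon H)=P_{\mathbf v}^2-\varepsilon P_2^2H
$$
is then nonnegative and has degree at most $2k-2$. However, the first two properties give
$$
\mathcal L(f)=-\varepsilon\int\frac{P_2(-\tau)^2H(-\tau)}{\Pi(-\tau)^2}\,d\mu(\tau)<0.
$$
The inequality is strict because $P_2$ has fewer than $k$ roots. This contradicts (10). ∎

**Example 2.** Give the clusters hostility levels $0<a_1<\dots<a_k$, and let $w_{ij}$ be a mean of $a_i$ and $a_j$.

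*Geometric mean.* By Corollary 9 there are exactly $k$ coalitions.

*Maximum.* For $i<j$,
$$
\max\{a_i,a_j\}=\sqrt{a_ia_j}\,\prod_{l=i}^{j-1}\sqrt{a_{l+1}/a_l}.
$$
After absorbing the factors $l=1$ and $l=k-1$ into $u_1$ and $u_k$, this has the form (6). By Theorem 7, the coalitions are the $k$ splits with a one-element camp and the splits $[1,l]\,|\,[l+1,k]$ with $2\le l\le k-2$.

*Arithmetic mean.* Let $K_{ij}=(a_i+a_j)/2$ for all $i,j$, and write $R(\mathbf v)=K+\mathrm{diag}\{d_1,\dots,d_k\}$ for a profile $\mathbf v$. Since $K_{ii}K_{jj}<K_{ij}^2$ for $i\ne j$, at most one $d_i$ is nonpositive. For all other $i$, the sign of $v_i$ is opposite to that of $[K\mathbf v]_i$, which is an affine function of $a_i$. So, outside one index, the signs of $\mathbf v$ agree with a pattern having at most one sign change. There are at most $k(k+1)$ coalitions.

*Harmonic mean.* We have
$$
\frac{2a_ia_j}{a_i+a_j}=\frac{2a_ia_j}{\pi}\int_0^\infty\frac{\sqrt\tau\,d\tau}{(a_i^2+\tau)(a_j^2+\tau)},
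$$
so Theorem 12 applies.

| Mean | Number of coalitions | For $k=20$ (524,287 splits) |
|---|---|---|
| geometric | $k$ | 20 |
| maximum | $2k-3$ | 37 |
| arithmetic | at most $k(k+1)$ | at most 420 |
| harmonic | $2^{k-1}-F_{k-1}$ | 520,107 |

Taking $a_i=1+i\varepsilon$ with small $\varepsilon>0$ puts all four families arbitrarily close to the complete unweighted graph.

**Remark 13.** For $k=4$ and $k=5$, no weights admit more coalitions than the harmonic means, which give $6$ of the $7$ splits and $13$ of the $15$ splits, respectively. Indeed, Theorem 6 ii) excludes one camp $\{a,b\}$. Applied again with $j=a$, it excludes a different pair, and for $k=5$ different pairs define different splits.

## VI. Conclusions

We have studied which divisions into two camps can be enforced by constant stubbornness in homogeneous, cohesive networks of mutually hostile clusters. One cluster can always be set against the rest, and for $k\ge4$ some division is always out of reach. The coalitions are pairwise non-crossing exactly when distrust is tree-like, and they then reproduce the tree. Under totally positive distrust, all but an exponentially small fraction of the divisions can be enforced.

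Two questions remain open. We do not know whether the necessity part of Theorem 12 extends to all weights with a totally positive completion. Nor do we know, for $k\ge6$, whether $2^{k-1}-F_{k-1}$ is the largest possible number of coalitions.

## Appendix

The first lemma below is elementary. The other three are classical, and we state them in the form used above.

**Lemma 14.** *Let $R$ be symmetric, with $R\mathbf v=0$ and $v_j\ne0$. If deleting row and column $j$ leaves a positive definite matrix, then $R\succeq0$ and $\mathbf v$ spans $\ker R$.*

*Proof.* Every vector can be written as $\mathbf x=\mathbf x'+t\mathbf v$ with $x'_j=0$. Then $\mathbf x^\top R\mathbf x=\mathbf x'^\top R\mathbf x'$, which is positive unless $\mathbf x'=0$. ∎

**Lemma 15** (four-point theorem [11]). *Let $d$ be a metric on $[1,k]$, $k\ge3$, whose triangle inequalities are strict for distinct points. Suppose that, for all distinct $i,j,l,p$, the largest of $d_{ij}+d_{lp}$, $d_{il}+d_{jp}$, $d_{ip}+d_{jl}$ is attained at least twice. Then $d$ is the path metric on the leaves of a cluster tree with positive edge lengths.*

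**Lemma 16** (Ville's theorem of the alternative; see [14]). *For a real matrix $G$, either there is $\mathbf y\gg0$ with $G\mathbf y\ll0$, or there is a nonzero $\mathbf z\ge0$ with $G^\top\mathbf z\ge0$.*

**Lemma 17** (variation diminishing property [8], [9]). *Let $S^-(\mathbf z)$ be the number of sign changes of $\mathbf z$ after its zero entries are deleted. Let $S^+(\mathbf z)$ be the largest number of sign changes obtainable by assigning signs to its zero entries. If $K$ is square and totally positive and $\mathbf z\ne0$, then $S^+(K\mathbf z)\le S^-(\mathbf z)$.*

## References

[1] C. Altafini. Consensus problems on networks with antagonistic interactions. *IEEE Trans. Automatic Control*, 58(4):935–946, 2013.

[2] J. A. Davis. Clustering and structural balance in graphs. *Human Relations*, 20:181–187, 1967.

[3] G. De Pasquale and M. E. Valcher. Consensus for clusters of agents with cooperative and antagonistic relationships. arXiv:2008.12398, 2020.

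[4] G. De Pasquale and M. E. Valcher. Tripartite and sign consensus for clustering balanced social networks. In *Proc. American Control Conference*, 2021.

[5] S. Aref and Z. P. Neal. Identifying hidden coalitions in the US House of Representatives by optimally partitioning signed networks based on generalized balance. arXiv:2105.01913, 2021.

[6] L. Ning, T. T. Georgiou, A. Tannenbaum, and S. P. Boyd. Linear models based on noisy data and the Frisch scheme. *SIAM Review*, 57(2):167–197, 2015.

[7] M. Fiedler. Eigenvectors of acyclic matrices. *Czechoslovak Mathematical Journal*, 25:607–618, 1975.

[8] F. R. Gantmacher and M. G. Krein. *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*. AMS Chelsea, 2002.

[9] A. Pinkus. *Totally Positive Matrices*. Cambridge University Press, 2010.

[10] C. Delorme and S. Poljak. Combinatorial properties and the complexity of a max-cut approximation. *European Journal of Combinatorics*, 14:313–333, 1993.

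[11] P. Buneman. A note on the metric properties of trees. *Journal of Combinatorial Theory, Series B*, 17:48–50, 1974.

[12] M. Fiedler. Hankel and Loewner matrices. *Linear Algebra and its Applications*, 58:75–95, 1984.

[13] H.-J. Bandelt and A. W. M. Dress. A canonical decomposition theory for metrics on a finite set. *Advances in Mathematics*, 92:47–105, 1992.

[14] R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.
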